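# A Fully Abstract Compositional Semantics for CHR, and How Effective It Can Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint Handling Rules (CHR) is a language whose rules may rewrite several constraints at once. Gabbrielli and Meo gave it a trace semantics which is compositional for conjunction and correct for data sufficient answers. They left open whether a fully abstract one exists.

We construct such a semantics for every program, both for data sufficient and for qualified answers, with or without a token store. A denotation is a set of answers weighted by rational shares, and composition adds the shares. The construction saturates the operational answers and is not a syntax-directed fixpoint. Over a decidable constraint theory the denotations are ω-r.e., and they are decidable for terminating programs.

The general bound is optimal in Ershov's hierarchy. One program over finite trees has no fully abstract semantics in which composition is continuous and membership of each token is a Boolean combination of r.e. properties of the goal. In particular, no recursively enumerable trace model with a continuous composition is fully abstract for all programs.

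## 1. Introduction

In Constraint Handling Rules (CHR) [Frühwirth 1998] a constraint solver is written as a set of rewrite rules on multisets of constraints. The head of a rule may contain several atoms, so two goals which are inert in isolation can react when put together. The answers of a conjunction are therefore not determined by the answers of its conjuncts. Modular reasoning needs denotations which record more than answers and, ideally, no more than necessary.

Gabbrielli and Meo [2006], continuing [Delzanno et al. 2005], defined a trace semantics $\mathcal S_P$ for the goals of a program $P$. Their main theorem states that
$$\mathcal S_P(G,H)=\mathcal S_P(G)\parallel\mathcal S_P(H)$$
for an operator $\parallel$ which does not depend on $P$. The data sufficient answers $\mathcal{SA}_P(G)$ can be recovered from $\mathcal S_P(G)$. The model was later adapted to the operational semantics with a token store [Gabbrielli et al. 2008].

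Among the problems left open in [Gabbrielli and Meo 2006] is *full abstraction*, which asks for a compositional semantics satisfying
$$\mathcal S_P(G)=\mathcal S_P(G')\iff \mathcal{SA}_P(G,H)=\mathcal{SA}_P(G',H)\text{ for every goal }H. \tag{1}$$
The trace model is far from this. Its traces of length one record the goal itself, so it separates any two distinct multisets of user-defined constraints.

For concurrent constraint and shared-variable languages, full abstraction is obtained by closing sets of traces under suitable rules and then building a context which tests a given trace [de Boer and Palamidessi 1991; Brookes 1996]. In (1) the program is fixed, and such a context need not exist. One can of course take the quotient of goals by the right-hand side of (1). However, composition then depends on the program, and the classes can be undecidable even for a terminating program (Remark 5.5).

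In this paper we solve the problem and determine how effective a solution can be.

1. Every program has a compositional, correct and fully abstract semantics, for data sufficient answers and also for qualified answers. One associative, commutative and pointwise composition operator serves all programs (Theorems 4.3–4.5).
2. If the constraint theory is decidable, this semantics can be taken ω-r.e. A variant is recursively enumerable (r.e.), compositional and correct for all programs, as the trace model is. For every terminating program the variant is also fully abstract and decidable (Corollary 4.7).
3. For one program over finite trees, no finite level of Ershov's hierarchy can replace "ω-r.e." if composition is to be continuous. This holds even if the composition operator depends on the program and is not computable (Theorem 5.4).

Our model replaces traces by numbers. A goal holds certain rational *shares* of each possible answer, and the shares of conjuncts add up. A goal computes an answer exactly when it holds the share 1. We hand out shares greedily, subject only to the requirement that no wrong answer can be assembled from them. This maximality yields full abstraction. Compositionality also requires that each share of a conjunction can be divided between the conjuncts. We achieve this by choosing two parts whose denominators force them to be used together.

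The lower bound shows that the failure of trace techniques is unavoidable. Over a decidable theory, the trace model is r.e. and has a continuous composition. Both properties survive the addition of effective closure rules with finitely many premises. By item 3, no such addition achieves (1) for all programs.

Section 2 recalls CHR. Section 3 defines the semantics, and Section 4 proves its properties. Section 5 contains the lower bound. Section 6 treats more refined operational semantics and union of programs, and Section 7 concludes. Technical lemmas are proved in the Appendix.

## 2. Preliminaries

We fix an effectively given countable signature. Predicates are either *built-in* or *user-defined*. Built-in constraints are formed from built-in atoms, including equations, by conjunction and existential quantification. Their meaning is given by a theory CT. A *goal* is a finite multiset of built-in constraints and user-defined atoms. We write $G,H$ for multiset union, $Fv(G)$ for the free variables of $G$, and $\exists_{-V}$ for existential closure over the variables outside $V$.

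**Definition 2.1** [Syntax]. A *program* is a finite set of simplification rules $H\Leftrightarrow C\mid B$ and propagation rules $H\Rightarrow C\mid B$. The head $H$ is a nonempty multiset of user-defined atoms, the guard $C$ is built-in, and the body $B$ is a goal. Trivial guards are omitted.

We use the operational semantics considered in [Gabbrielli and Meo 2006]. A configuration $\langle G,K,d\rangle$ consists of a goal, a multiset of user-defined atoms and a built-in store. There are four transitions.

- **Solve** removes a built-in constraint from $G$ and conjoins it to $d$.
- **Introduce** moves a user-defined atom from $G$ to $K$.
- **Simplify** takes a fresh variant of a rule $H\Leftrightarrow C\mid B$ and a submultiset $H'$ of $K$ such that $CT\models d\to\exists_{Fv(H)}(H=H'\wedge C)$. It removes $H'$ from $K$, adds $B$ to $G$, and conjoins $H=H'$ to $d$.
- **Propagate** does the same with a rule $H\Rightarrow C\mid B$, but keeps $H'$.

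A derivation of $G$ starts from $\langle G,\emptyset,\mathit{true}\rangle$. It *fails*, and stops, when the store becomes unsatisfiable. A program is *terminating* if no goal has an infinite derivation.

**Definition 2.2** [Answers]. The set $\mathcal{QA}_P(G)$ of *qualified answers* contains $\exists_{-Fv(G)}(K\wedge d)$ whenever $G$ derives a configuration $\langle\emptyset,K,d\rangle$ with no transition. It contains $\mathit{false}$ whenever a derivation of $G$ fails. The set $\mathcal{SA}_P(G)$ of *data sufficient answers* is defined in the same way, with $K=\emptyset$. Both sets are taken closed under logical equivalence in CT.

Let $\mathit{Ans}$ be the set of formulas of the above form. An *observable* is any map $\mathcal O:\mathit{Goals}\to\wp(\mathit{Ans})$, for instance $\mathcal{SA}_P$ or $\mathcal{QA}_P$.

**Definition 2.3** [Full abstraction]. Given $\mathcal O$, write $G\sqsubseteq G'$ if $\mathcal O(G,H)\subseteq\mathcal O(G',H)$ for every goal $H$. Write $G\approx G'$ if $G\sqsubseteq G'$ and $G'\sqsubseteq G$. A *semantics* is a map $\mathcal S:\mathit{Goals}\to\wp(T)$, where $T$ is a set of *tokens*. It is *fully abstract* if $\mathcal S(G)=\mathcal S(G')$ holds exactly when $G\approx G'$.

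A set is *ω-r.e.* if its characteristic function is the pointwise limit of a computable approximation whose number of changes on each argument is bounded by a computable function of that argument. The sets for which the bound can be taken constant form the finite levels of Ershov's hierarchy. They are exactly the finite Boolean combinations of r.e. sets [Ershov 1968]. We call a semantics decidable, r.e. or ω-r.e. when the relation $\tau\in\mathcal S(G)$ is so, and likewise for observables.

## 3. A compositional share semantics

Throughout Sections 3 and 4 we fix an observable $\mathcal O$. A *share* is a rational number in $(0,1]$.

**Definition 3.1** [Domain and composition]. Let $\mathcal D$ be the set of pairs $(o,q)$, where $o\in\mathit{Ans}$ and $q$ is a share. For $S_1,S_2\subseteq\mathcal D$ put
$$S_1\parallel S_2=\{(o,p+q)\mid (o,p)\in S_1,\ (o,q)\in S_2,\ p+q\le 1\}.$$

This operator is associative and commutative, and it distributes over arbitrary unions in each argument. It does not depend on the program, on CT or on $\mathcal O$.

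Shares are assigned separately for each answer. Fix $o\in\mathit{Ans}$ and let $L=\{G\mid o\in\mathcal O(G)\}$.

**Definition 3.2** [Claims and outcomes]. A *claim* is a pair $(G,q)$ of a goal and a share. For a set $N$ of claims let
$$\mathit{Out}(N)=\{\,(G_1,\dots,G_k)\mid (G_1,q_1),\dots,(G_k,q_k)\in N,\ q_1+\dots+q_k=1\,\},$$
where $(G_1,\dots,G_k)$ is the conjunction and a claim may be used several times. The set $N$ is *safe* if $\mathit{Out}(N)\subseteq L$.

Since shares are positive, $\mathit{Out}(N)$ is finite and computable when $N$ is finite.

For example, take the single rule $g,h\Leftrightarrow\emptyset$ and the data sufficient answer $\mathit{true}$. The set $\{(g,\frac25),(h,\frac35)\}$ is safe, because its only outcome is the goal $g,h$. The set $\{(g,\frac12)\}$ is not safe, because it has the outcome $g,g$.

Safety cannot always be tested, since $L$ may be undecidable. We therefore make the available information about $\mathcal O$ a parameter.

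**Definition 3.3** [Judges]. A *judge* is a function $J(G,o,t)\in\{\mathsf{yes},\mathsf{no},?\}$, where $t\in\mathbb N$, such that:

1. a verdict $\mathsf{yes}$ or $\mathsf{no}$ given at time $t$ is repeated at all later times;
2. $o\in\mathcal O(G)$ if and only if $J(G,o,t)=\mathsf{yes}$ for some $t$.

The judge is *complete* if it eventually gives a verdict on every pair $(G,o)$. The *exact* judge gives all its verdicts at time 0.

Fix a computable list $\gamma_0,\gamma_1,\dots$ of all claims. Fix also a computable list in which each of the *tasks* $\mathsf{join}(G,p,H,q)$, $\mathsf{split}(G,H,q)$ and $\mathsf{answer}(G)$ occurs infinitely often, for all goals $G,H$ and shares $p,q$.

**Definition 3.4** [Share semantics]. Given $J$ and $o$, we maintain a finite set $N$ of claims, a *pending* claim $\gamma$, and a finite set $W$ of goals. Initially $N=\emptyset$, $\gamma=\gamma_0$ and $W=\mathit{Out}(\{\gamma_0\})$. Stage $t=0,1,\dots$ has two steps.

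*Step 1.* Perform the $t$-th task.

- $\mathsf{join}(G,p,H,q)$: if $(G,p),(H,q)\in N$ and $p+q\le1$, add $((G,H),p+q)$ to $N$.
- $\mathsf{split}(G,H,q)$: if $((G,H),q)\in N$, let $D$ be the least common denominator of $q/2$ and of the shares in $N\cup\{\gamma\}$. Add to $N$ the claims
$$\Big(G,\ \frac q2+\frac1{4D^2}\Big)\quad\text{and}\quad\Big(H,\ \frac q2-\frac1{4D^2}\Big).\tag{2}$$
- $\mathsf{answer}(G)$: if $J(G,o,t)=\mathsf{yes}$, add $(G,1)$ to $N$.

*Step 2.* If $J(G,o,t)=\mathsf{yes}$ for all $G\in W$, *accept* $\gamma$ and add it to $N$. If $J(G,o,t)=\mathsf{no}$ for some $G\in W$, *reject* $\gamma$. In either case the next claim $\gamma'$ of the list becomes pending, and $W$ is reset to $\mathit{Out}(N\cup\{\gamma'\})$. If neither case applies, $\gamma$ and $W$ are unchanged.

Let $N^o$ be the union of the successive values of $N$. The *share semantics* is
$$\mathcal F_J(G)=\{(o,q)\in\mathcal D\mid (G,q)\in N^o\}.$$

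Tasks continue to be performed while a claim is pending. For this reason compositionality and correctness will hold even if the judge leaves some claim pending forever.

## 4. Compositionality and full abstraction

We rely on two lemmas. The first describes the effect of each operation on outcomes, and the second describes the limit of the construction.

**Lemma 4.1.** *Let $N$ be a set of claims.*

1. *If $(G,p),(H,q)\in N$ and $p+q\le1$, adding $((G,H),p+q)$ does not change $\mathit{Out}(N)$.*
2. *Let $((G,H),q)\in N$, and let $D$ be any common denominator of $q/2$ and of the shares in $N$. Then the pairs in (2) are claims, and adding both does not change $\mathit{Out}(N)$.*
3. *$\mathit{Out}(N\cup\{(G,1)\})=\mathit{Out}(N)\cup\{G\}$.*
4. *If $N$ is safe, $(G,q)\in N$ and $G\sqsubseteq G'$, then $N\cup\{(G',q)\}$ is safe.*

**Lemma 4.2.** *The set $N^o$ is safe. If $J$ is complete, every claim $\gamma$ is eventually accepted or rejected, and the following are equivalent: $\gamma$ is accepted; $\gamma\in N^o$; $N^o\cup\{\gamma\}$ is safe.*

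**Theorem 4.3** [Compositionality]. *For every judge $J$ and all goals $G,H$,*
$$\mathcal F_J(G,H)=\mathcal F_J(G)\parallel\mathcal F_J(H).$$

**Proof.** ($\subseteq$) Suppose $((G,H),q)\in N^o$. The task $\mathsf{split}(G,H,q)$ is performed at some stage after this claim has entered $N$. It adds claims for $G$ and for $H$ whose shares sum to $q$.

($\supseteq$) Suppose $(G,p),(H,q)\in N^o$ and $p+q\le1$. The task $\mathsf{join}(G,p,H,q)$ is performed at some stage after both claims have entered $N$. It adds $((G,H),p+q)$. ∎

### 4.1 Correctness and full abstraction

**Theorem 4.4** [Correctness]. *For every judge $J$ and every goal $G$,*
$$\mathcal O(G)=\{o\mid(o,1)\in\mathcal F_J(G)\}.$$

**Proof.** If $o\in\mathcal O(G)$, a sufficiently late task $\mathsf{answer}(G)$ puts $(G,1)$ into $N^o$. Conversely, if $(G,1)\in N^o$, then $G\in\mathit{Out}(N^o)\subseteq L$ by Lemma 4.2. ∎

**Theorem 4.5** [Full abstraction]. *If $J$ is complete, then for all goals $G,G'$,*
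$$\mathcal F_J(G)\subseteq\mathcal F_J(G')\iff G\sqsubseteq G'.$$
*In particular $\mathcal F_J$ is fully abstract.*

**Proof.** Suppose $\mathcal F_J(G)\subseteq\mathcal F_J(G')$. By Theorem 4.3 and monotonicity of $\parallel$, we have $\mathcal F_J(G,H)\subseteq\mathcal F_J(G',H)$ for every $H$. Theorem 4.4 then gives $G\sqsubseteq G'$.

Conversely, suppose $G\sqsubseteq G'$ and $(G,q)\in N^o$. Since $N^o$ is safe, so is $N^o\cup\{(G',q)\}$, by Lemma 4.1(4). Hence $(G',q)\in N^o$ by Lemma 4.2. ∎

The exact judge always exists and is complete. With $\mathcal O=\mathcal{SA}_P$ we therefore obtain (1) for every program and every constraint theory.

### 4.2 Effectiveness

**Theorem 4.6** [Effectiveness].

1. *If $J$ is computable, $\mathcal F_J$ is r.e., uniformly in $J$. If $J$ is also complete, $\mathcal F_J$ is decidable.*
2. *If $\mathcal O$ is r.e. and $J$ is exact, $\mathcal F_J$ is ω-r.e.*

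**Proof.** (1) Every stage is a finite computation relative to $J$, uniformly in $o$. For a complete judge, Lemma 4.2 lets us decide whether $\gamma\in N^o$ by waiting until $\gamma$ is accepted or rejected.

(2) With the exact judge, $\gamma_t$ is accepted or rejected at stage $t$. The stages remain well defined if any other set of goals is used in place of $L$. Each stage depends on that set only through two binary decisions: whether an $\mathsf{answer}$ task succeeds, and whether the pending claim is accepted.

Running through all possible decisions in stages $0,\dots,t$, we compute a finite set $Z_t$ containing every goal on which the judge can be consulted during these stages. Let $L[n]$ be the part of $L$ enumerated in $n$ steps. Approximate the verdict on $\gamma_t$ by running the stages with $L[n]$ in place of $L$. The result depends only on $L[n]\cap Z_t$. It therefore converges to the true verdict and changes at most $|Z_t|$ times. All of this is uniform in $o$. ∎

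Suppose now that the first-order consequences of CT are decidable. Then equivalence of answers is decidable. Indeed, with bound variables renamed apart, $\exists\bar y(K\wedge d)$ entails $\exists\bar y'(K'\wedge d')$ exactly when
$$CT\models d\to\exists\bar y'\Big(d'\wedge\bigwedge_{k'\in K'}\bigvee_{k\in K}k=k'\Big).$$
To see the nontrivial direction, interpret the user-defined predicates by the atoms of $K$ alone.

Moreover, the derivation tree of a goal is computable and finitely branching, up to renaming. The *standard judge* explores this tree to depth $t$. It says $\mathsf{yes}$ if it has found the answer $o$, and $\mathsf{no}$ if it has exhausted the tree without finding $o$. This judge is computable uniformly in $P$. By König's lemma it is complete when $P$ is terminating. The preceding theorems now give the following.

**Corollary 4.7.** *Let CT be decidable, and let $\mathcal O$ be $\mathcal{SA}_P$ or $\mathcal{QA}_P$.*

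1. *The exact judge gives a compositional, correct and fully abstract semantics which is ω-r.e. It is decidable whenever $\mathcal O$ is.*
2. *The standard judge gives a compositional and correct semantics which is r.e., uniformly in $P$. For every terminating $P$ it is also fully abstract and decidable.*

The decidable case of item 1 includes some nonterminating programs. For instance, if $P$ has only nullary predicates and no built-in constraints, deciding $\mathcal{SA}_P$ reduces to Petri net reachability, which is decidable [Mayr 1984].

## 5. Optimality

We now show that Corollary 4.7 cannot be substantially improved for arbitrary programs. In this section CT is the theory of finite trees over a finite signature containing $0$ and the unary symbol $s$. This theory is decidable [Maher 1988]. We write $\underline n$ for $s^n(0)$.

**Definition 5.1** [Finitary operators]. An operator $\mathcal C:\wp(T)\times\wp(T)\to\wp(T)$ is *finitary* if, whenever $\tau\in\mathcal C(S_1,S_2)$, there is a finite $F\subseteq T$ such that
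$$S_1'\cap F=S_1\cap F\ \text{ and }\ S_2'\cap F=S_2\cap F\quad\Longrightarrow\quad\tau\in\mathcal C(S_1',S_2').$$

Every Scott-continuous operator is finitary, and hence so is every operator lifted pointwise from tokens. A finitary operator need not be monotone or computable.

For $R\subseteq\mathbb N\times\mathbb N$, the *row* of $m$ is $\{n\mid R(m,n)\}$ and the *column* of $n$ is $\{m\mid R(m,n)\}$. The following lemma is the core of the argument.

**Lemma 5.2.** *There is an r.e. relation $R$, with $R(0,0)$ true and $R(1,1)$ false, such that for neither $i=0$ nor $i=1$ are there sets $U,V\subseteq\mathbb N$ with all the following properties:*

1. *$U$ and $V$ are Boolean combinations of r.e. sets, and both contain $i$;*
2. *membership of $m$ in $U$ depends only on the row of $m$, and membership of $n$ in $V$ depends only on the column of $n$;*
3. *$R$ has a constant truth value on $U\times V$.*

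Choose a register machine which halts on $(m,n,0,\dots,0)$ exactly when $R(m,n)$ holds [Minsky 1967]. Represent each state by a predicate $\ell_j$ with one argument per register, where $\ell_0$ is the initial state. An increment instruction becomes a rule
$$\ell_j(\dots,X,\dots)\Leftrightarrow\ell_{j'}(\dots,s(X),\dots).$$
A test-and-decrement instruction becomes two rules
$$\ell_j(\dots,0,\dots)\Leftrightarrow\ell_{j'}(\dots,0,\dots),\qquad \ell_j(\dots,s(X),\dots)\Leftrightarrow\ell_{j''}(\dots,X,\dots).$$
A halting state becomes $\ell_j(\bar X)\Leftrightarrow\mathit{ok}$. The dots stand for distinct variables, which are copied unchanged.

Let $\Pi$ consist of the predicates $\ell_j$, $a$, $b$, $\mathit{num}$ and $\mathit{ok}$. The program $P_R$ consists of the machine rules and the rules
$$\begin{array}{ll}
a(X),b(Y)\Leftrightarrow \mathit{num}(X,Y,X,Y)\qquad & \mathit{num}(s(Z),Z',X,Y)\Leftrightarrow \mathit{num}(Z,Z',X,Y)\\
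a(X),a(Y)\Leftrightarrow \mathit{ok} & \mathit{num}(0,s(Z),X,Y)\Leftrightarrow \mathit{num}(0,Z,X,Y)\\
b(X),b(Y)\Leftrightarrow \mathit{ok} & \mathit{num}(0,0,X,Y)\Leftrightarrow \ell_0(X,Y,0,\dots,0),
\end{array}$$
together with the following rules, for every $h\in\Pi$:
$$h(\bar X)\Leftrightarrow h(\bar X),\qquad \mathit{ok},h(\bar X)\Leftrightarrow\mathit{ok},\qquad \mathit{ok}\Leftrightarrow\emptyset.\tag{3}$$
Thus $P_R$ has only simplification rules, at most two atoms per head, no guards and no built-in constraints.

**Lemma 5.3.** *Let $\mathcal O$ be $\mathcal{SA}_{P_R}$ or $\mathcal{QA}_{P_R}$.*

1. *If $m$ and $m'$ have the same row, then $a(\underline m)\approx a(\underline{m'})$. If $n$ and $n'$ have the same column, then $b(\underline n)\approx b(\underline{n'})$.*
2. *$(a(\underline m),b(\underline n))\approx(a(\underline{m'}),b(\underline{n'}))$ if and only if $R(m,n)$ and $R(m',n')$ have the same truth value.*

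**Theorem 5.4** [Optimality]. *Let $\mathcal O$ be $\mathcal{SA}_{P_R}$ or $\mathcal{QA}_{P_R}$. There is no set $T$ with a map $\mathcal S$ from ground goals to $\wp(T)$ such that:*

1. *$\mathcal S(G)=\mathcal S(G')$ if and only if $G\approx G'$;*
2. *$\mathcal S(G,H)=\mathcal C(\mathcal S(G),\mathcal S(H))$ for some finitary operator $\mathcal C$;*
3. *for every $\tau\in T$, the set $\{G\mid\tau\in\mathcal S(G)\}$ is a Boolean combination of r.e. sets.*

**Proof.** Suppose $\mathcal S$ exists. By condition 1 and Lemma 5.3(2), the set $\mathcal S(a(\underline m),b(\underline n))$ takes one value $Z_0$ when $R(m,n)$ holds, and a different value $Z_1$ otherwise. Choose $i\in\{0,1\}$ and a token $\tau\in Z_i\setminus Z_{1-i}$. Since $R(0,0)$ is true and $R(1,1)$ is false,
$$\tau\in\mathcal S(a(\underline i),b(\underline i))=\mathcal C\big(\mathcal S(a(\underline i)),\mathcal S(b(\underline i))\big).$$
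Take a finite set $F$ as in Definition 5.1, and put
$$U=\{m\mid\mathcal S(a(\underline m))\cap F=\mathcal S(a(\underline i))\cap F\},$$
$$V=\{n\mid\mathcal S(b(\underline n))\cap F=\mathcal S(b(\underline i))\cap F\}.$$

Both sets contain $i$. By condition 3 they are Boolean combinations of r.e. sets. By condition 1 and Lemma 5.3(1), membership in them depends only on the row and on the column, respectively.

For $m\in U$ and $n\in V$, the choice of $F$ gives $\tau\in\mathcal S(a(\underline m),b(\underline n))$. This denotation is therefore $Z_i$, and so $R$ is constant on $U\times V$. This contradicts Lemma 5.2. ∎

The theorem assumes no uniformity in $\tau$, and nothing about how answers are extracted from denotations. It concerns ground goals only, so it also covers operators which consult the free variables of the two goals, as that of Gabbrielli and Meo does. Condition 3 allows tokens which express co-r.e. properties, such as divergence.

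Any two of the three conditions can be met for every program over a decidable theory. Corollary 4.7(1) meets conditions 1 and 2, and Corollary 4.7(2) meets conditions 2 and 3. Conditions 1 and 3 are met by
$$\mathcal T(G)=\{(H,o)\mid o\in\mathcal O(G,H)\}.$$
This semantics is even compositional, for the monotone and program-dependent operator
$$\mathcal C(S_1,S_2)=\bigcup\{\mathcal T(G,H)\mid\mathcal T(G)\subseteq S_1,\ \mathcal T(H)\subseteq S_2\}.$$
Hence "finitary" cannot be replaced by "monotone" in Theorem 5.4.

**Remark 5.5.** The relation $\approx$ can be undecidable for a terminating program, so the decidable semantics of Corollary 4.7 cannot be obtained by computing its classes.

Encode as above a machine with an undecidable halting problem on inputs $(m,0,\dots,0)$. Give each state predicate an extra first argument, from which every instruction removes one $s$. Let halting states rewrite to $\emptyset$, and add only the rule $a(X),b(Y)\Leftrightarrow\ell_0(Y,X,0,\dots,0)$. This program is terminating.

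Let $z$ be an atom whose predicate does not occur in the program. No goal containing $z$ has a data sufficient answer other than $\mathit{false}$. The same holds for $a(\underline m)$ exactly when the machine does not halt on $m$. Failure depends only on the built-in part of a goal. So for data sufficient answers, $a(\underline m)\approx z$ if and only if the machine does not halt on $m$.

## 6. More refined semantics and union of programs

Theorems 4.3–4.6 use only the fact that goals form an effectively given commutative monoid. This has two immediate consequences.

First, the theorems apply to the answers of the semantics with a token store [Abdennadher 1997], in which a propagation rule fires at most once on the same constraints. Its derivation trees are again computable and finitely branching over a decidable theory, so Corollary 4.7 holds as well. Theorem 5.4 also holds, because $P_R$ has no propagation rules.

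Second, we may replace goals by pairs $(P,G)$, composed by
$$(P,G)(Q,H)=(P\cup Q,(G,H)),$$
and observe $\mathcal{SA}_P(G)$ or $\mathcal{QA}_P(G)$. The exact judge then gives a semantics which is compositional for conjunction and union of programs together. It is fully abstract for contexts that may add rules, and it is ω-r.e. when CT is decidable.

In the refined semantics of Duck et al. [2004], goals are sequences and conjunction is not commutative. We handle this case by replacing shares with intervals. Tokens are now triples $(o,p,q)$ with rational $0\le p<q\le1$, and
$$S_1\,;S_2=\{(o,p,r)\mid(o,p,q)\in S_1\text{ and }(o,q,r)\in S_2\text{ for some }q\}.$$

**Theorem 6.1.** *Let $\mathcal O$ be an observable on sequences of constraints. Write $G\sqsubseteq G'$ if $\mathcal O(HGH')\subseteq\mathcal O(HG'H')$ for all $H,H'$. There is a semantics $\mathcal F$ such that, for all $G,G',H$ and $o$,*
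$$\mathcal F(GH)=\mathcal F(G)\,;\mathcal F(H),$$
$$o\in\mathcal O(G)\iff(o,0,1)\in\mathcal F(G),\qquad \mathcal F(G)\subseteq\mathcal F(G')\iff G\sqsubseteq G'.$$
*It is ω-r.e. if $\mathcal O$ is r.e., and decidable if $\mathcal O$ is decidable.*

**Proof.** Let a claim be an edge from $p$ to $q$, where $p<q$, labelled by a goal. Let $\mathit{Out}(N)$ consist of the concatenations of labels along the paths from 0 to 1. It is finite and computable for finite $N$. Use Definition 3.4 with the exact judge and the following tasks.

- A join adds, for two consecutive edges labelled $G$ and $H$, a shortcut labelled $GH$.
- A split takes an edge from $p$ to $q$ labelled $GH$. It picks the first rational $r\in(p,q)$, in a fixed enumeration, which is not an endpoint of an edge of $N\cup\{\gamma\}$. It adds an edge labelled $G$ from $p$ to $r$, and one labelled $H$ from $r$ to $q$.
- A successful answer task adds an edge from 0 to 1.

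A shortcut creates no new outcome. Neither does a split, since a path from 0 to 1 through $r$ uses the two new edges consecutively. An edge from 0 to 1 adds only its own label to the outcomes. Finally, suppose $G\sqsubseteq G'$. An edge labelled $G'$, added in parallel to one labelled $G$, preserves safety by the definition of $\sqsubseteq$.

These are the four parts of Lemma 4.1. The proofs of Lemma 4.2 and Theorems 4.3–4.6 now apply, with two-sided contexts in Theorem 4.5. ∎

## 7. Conclusions

We have strengthened the compositionality theorem of Gabbrielli and Meo [2006] to a fully abstract one, which also covers qualified answers. Over decidable constraint theories, full abstraction with a continuous composition is achievable with decidable denotations for terminating programs, and with ω-r.e. denotations for all programs. In general it is not achievable at any finite level of Ershov's hierarchy.

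Besides the trace models cited in the Introduction, the closest work on CHR is that of Haemmerlé [2011]. He characterizes barbed congruence for linear concurrent constraint languages by labelled bisimilarity, and transfers these equivalences to CHR. His contexts are processes, which may bring their own rules, and he observes accessible constraints rather than final answers.

Several ingredients of our construction have precedents. Trnková [1975] represented arbitrary commutative semigroups by sets under elementwise addition. Maximal safe sets resemble the maximal factorizations of Conway [1971], and the semantics $\mathcal T$ follows the idea of phase semantics [Girard 1987]. Rational shares are familiar from fractional permissions [Boyland 2003]. Decidable unions of congruence classes, and the topologies they generate, are studied in the theory of numbered algebras [Kasymov 1993; Kasymov and Khodzhamuratova 2018].

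Known obstacles to full abstraction in other languages rest on countable nondeterminism [Apt and Plotkin 1986] or on undecidability of observational equivalence [Loader 2001]. Neither explains Theorem 5.4. CHR is finitely branching, and by Remark 5.5 undecidable equivalence is compatible with a decidable fully abstract model.

Our semantics is built from the operational answers and depends on the chosen enumerations. We do not propose it as an efficient analysis algorithm. It remains to be seen whether terminating programs have a syntax-directed fully abstract model. Also, Theorem 5.4 says nothing about contexts that add rules, for which an r.e. trace model may well exist.

## Appendix

### Proof of Lemma 4.1

Adding claims never removes an outcome, so in each part we need only examine the outcomes that use new claims.

(1) Replace each use of the new claim by one use of $(G,p)$ and one of $(H,q)$. The conjunction and the total share are unchanged.

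(2) Since $q/2\ge1/D$, we have $1/(4D^2)\le q/4$. Both new shares therefore lie in $[q/4,3q/4]$.

Consider a sum of shares equal to 1 which uses the first new claim $i$ times and the second $j$ times. Then $i,j\le4/q\le2D$. Multiplying the sum by $D$ shows that $(i-j)/(4D)$ is an integer, so $i=j$. The uses of the new claims can thus be paired, and each pair can be replaced by $((G,H),q)\in N$.

(3) Shares are positive, so a sum equal to 1 which uses $(G,1)$ uses nothing else.

(4) An outcome of the enlarged set consists of $k\ge0$ copies of $G'$, coming from the new claim, and a remainder $H$. Replacing these copies by $G$ gives an outcome of $N$, which lies in $L$. Now change them back one at a time. Each change preserves membership in $L$, because $G\sqsubseteq G'$. ∎

### Proof of Lemma 4.2

We show that the construction maintains the invariant
$$\mathit{Out}(N)\subseteq L\qquad\text{and}\qquad W\subseteq\mathit{Out}(N\cup\{\gamma\})\subseteq W\cup L.\tag{4}$$
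It holds initially.

In Step 1, apply Lemma 4.1(1)–(3) both to $N$ and to $N\cup\{\gamma\}$. For a split, the number $D$ is a common denominator for both sets. Joins and splits therefore change neither set of outcomes. An answer task can add only a member of $L$ to each.

In Step 2, acceptance implies $W\subseteq L$, so $N\cup\{\gamma\}$ is safe by (4). After acceptance or rejection, the second half of (4) holds by the new choice of $W$.

Every outcome of $N^o$ uses finitely many claims, all present at some stage. Hence $N^o$ is safe.

Now let $J$ be complete. While a claim is pending, $W$ is finite and constant. The judge eventually gives a verdict on all its members, so the claim is accepted or rejected. By induction this happens to every claim.

An accepted claim $\gamma$ belongs to $N^o$, and if $\gamma\in N^o$ then $N^o\cup\{\gamma\}$ is safe. If $\gamma$ is rejected, some member of $W$ lies outside $L$. By (4) it is an outcome of $N^o\cup\{\gamma\}$, which is then not safe. This proves the equivalences. ∎

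### Proof of Lemma 5.2

We first construct a bipartite graph, each of whose sides is a copy of $\mathbb N$. We call their members *left* and *right* vertices.

**Lemma A.1.** *There are a decidable edge relation $E$ and co-r.e. sets $A$ of left vertices and $B$ of right vertices with the following properties. The two vertices 0 belong to $A$ and $B$ respectively, and have no edges. Moreover, no Boolean combinations $U,V$ of r.e. sets satisfy all of the following:*

- **(G1)** *$0\in U$ and $0\in V$.*
- **(G2)** *Two members of $A$ with the same neighbours in $B$ are both in $U$ or both outside $U$. Two members of $B$ with the same neighbours in $A$ are both in $V$ or both outside $V$.*
- **(G3)** *No edge joins $U\cap A$ to $V\cap B$.*

**Proof.** Enumerate all descriptions $e$ of pairs $(U,V)$, each given by finitely many r.e. indices and two Boolean formulas. Evaluating the formulas after $t$ steps of enumeration gives computable approximations $U[t]$ and $V[t]$, which converge pointwise. If the description uses $k$ r.e. sets, the approximations change at most $k$ times on each number.

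For each $e$ we build a separate component of the graph. It has left vertices $x_t$ and right vertices $y_t$ for $t\in\mathbb N$, both coded by $1+\langle e,t\rangle$.

*Construction.* We compute words $w_0,w_1,\dots$ of distinct vertices, starting from $w_0=y_0$. The last letter is always a right vertex, called the *candidate*. The other right vertices in the word are called *promoted*. The *rank* of a right vertex is the number of promotions it has received so far. At stage $t\ge1$ we obtain $w_t$ from $w_{t-1}$ by the first applicable case.

- **Demotion.** Some promoted vertex is outside $V[t]$. Take the leftmost one, $y$. Erase everything to its right, and erase the maximal block of left vertices immediately to its left. Thus $y$ becomes the candidate.
- **Promotion.** The candidate $z$ is in $V[t]$, and no left vertex of the word is in $U[t]$. Increase the rank of $z$ by one. Erase every promoted vertex whose rank is at most the new rank of $z$. Then replace the final letter $z$ by $x_t\,z\,y_t$.
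- Otherwise, leave the word unchanged.

Erased letters never return, and letters never change their relative order. The following invariants are immediate by induction.

- **(I1)** The ranks of the promoted vertices strictly decrease from left to right.
- **(I2)** The candidate is either the only letter or immediately preceded by a promoted vertex.

Two promotions of the same vertex are separated by its demotion. The vertex is in $V[t]$ at each of its promotions and outside $V[t]$ at each of its demotions. Hence all ranks are at most $k+1$.

Put $x_t$ in $A$ if it occurs in $w_u$ for all $u\ge t$, and put $y_t$ in $B$ under the same condition. Call these vertices *survivors*. Also put the two vertices 0 in $A$ and $B$. Join $x_u$ to $y_t$ if both occur in $w_{\max(u,t)}$ with $x_u$ to the left of $y_t$. There are no other edges.

Then $E$ is decidable, and $A$ and $B$ are co-r.e. Two survivors $x,y$ of one component are adjacent exactly when $x$ is to the left of $y$ in all sufficiently late words.

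*Verification.* Suppose the pair $(U,V)$ described by $e$ satisfies (G1)–(G3), and consider component $e$.

**Case 1: there are finitely many promotions.** Demotions shorten the word, so the word is eventually constant. Its letters are then exactly the survivors of the component. Since demotions cease and $V[t]$ converges, all its promoted vertices are in $V$.

If the candidate is the only letter, it has no neighbours in $A$. It then belongs to $V$ by (G1) and (G2).

Otherwise, by (I2), the candidate is immediately preceded by a promoted vertex $y\in V$. The two have the same neighbours in $A$, so the candidate is in $V$ by (G2). Every left vertex of the word is adjacent to $y$, and is therefore outside $U$ by (G3).

In both situations, convergence of the approximations forces a further promotion, which is a contradiction.

**Case 2: there are infinitely many promotions.** Let $j$ be the largest rank conferred infinitely often. Only finitely many promotions confer a rank above $j$. Each demotion can be matched with the latest promotion of the same vertex, and this matching is injective. So there is a stage $t_0$ after which no rank above $j$ is conferred and no vertex of rank above $j$ is demoted.

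No vertex of rank $j$ is demoted after $t_0$ either. After such a demotion, all remaining promoted vertices would have rank above $j$, by (I1). The next change of the word would then have to be a promotion, and it would confer rank $j+1$.

Choose a stage $t>t_0$ at which rank $j$ is conferred, and let $x=x_t$. We claim that from stage $t$ on:

> $x$ is in the word, every right vertex to its left has rank above $j$, and the first right vertex $y^*$ to its right is promoted and has rank $j$.

This holds at stage $t$, and each later change preserves it:

- A demotion concerns a vertex of rank below $j$. That vertex lies to the right of $y^*$, so only letters to the right of $y^*$ are erased.
- A promotion to a rank below $j$ erases only right vertices of rank below $j$.
- A promotion to rank $j$ erases no letter to the left of $x$. By (I1) it erases all previously promoted vertices to the right of $x$. The newly promoted vertex becomes $y^*$.

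Hence $x\in A$.

Now take any right vertex $y$ lying to the right of $x$ at some stage from $t$ on. At the next promotion to rank $j$, either $y$ has already been erased, or it is erased then, or it receives rank $j$. In the last case it is never demoted, and it is erased by the following promotion to rank $j$. So $y\notin B$.

Thus $x$ has no neighbours in $B$, and $x\in U$ by (G1) and (G2). Then $x\in U[u]$ for all large $u$. Since $x$ remains in the word, promotions must cease, which is a contradiction. ∎

We now define the relation $R$ of Lemma 5.2. It is false on pairs of different parity, and
$$R(2x,2y)\iff x\notin A\ \vee\ y\notin B\ \vee\ \neg E(x,y),$$
$$R(2x+1,2y+1)\iff x\notin A\ \vee\ y\notin B\ \vee\ E(x,y).$$
This relation is r.e., $R(0,0)$ is true, and $R(1,1)$ is false.

Suppose $U$ and $V$ have the three properties of Lemma 5.2 for some $i\in\{0,1\}$. Put
$$U'=\{x\mid2x+i\in U\},\qquad V'=\{y\mid2y+i\in V\}.$$
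These sets are Boolean combinations of r.e. sets, and they satisfy (G1).

For $x\in A$, the row of $2x+i$ is determined by the neighbours of $x$ in $B$. The symmetric statement holds for columns. This gives (G2).

For $x\in A$ and $y\in B$, the truth value of $R(2x+i,2y+i)$ equals that of $R(i,i)$ exactly when $E(x,y)$ is false. Since $R$ is constant on $U\times V$, this gives (G3). We have contradicted Lemma A.1. ∎

### Proof of Lemma 5.3

Write a goal as $G=(c,K,I)$. Here $c$ is the conjunction of its built-in constraints, $K$ consists of its atoms with predicates in $\Pi$, and $I$ consists of its other atoms. Assume $K\ne\emptyset$, as is the case for every goal we need to compare.

The rules of $P_R$ add to the store only parameter-passing equations. These do not further constrain the existing variables. If $c$ is unsatisfiable, the only answer is therefore $\mathit{false}$. If $c$ is satisfiable, no derivation fails. Assume the latter from now on.

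Call $G$ *productive* if it can derive a configuration containing $\mathit{ok}$. By the first rules in (3), a configuration without transitions contains no atom with a predicate in $\Pi$. Only the rule $\mathit{ok}\Leftrightarrow\emptyset$ can remove the last such atom. Conversely, once $\mathit{ok}$ is present, the rules (3) can remove them all. Hence, up to equivalence:

- if $G$ is not productive, it has no answers;
- if $G$ is productive, its only qualified answer is $I\wedge c$;
- if $G$ is productive, it has the single data sufficient answer $c$ when $I=\emptyset$, and none otherwise.

To determine productivity we may solve $c$ first, since a stronger satisfiable store disables no rule. Let $\theta$ be a most general unifier of $c$, with its bound variables renamed apart. The derivation then rewrites $K\theta$ by ordinary matching.

Before $\mathit{ok}$ appears, the only usable rules with two head atoms are those for $a$ and $b$. No rule creates an $a$-atom or a $b$-atom, except by replacing it with itself. An atom $\mathit{num}(t,t',t,t')$ leads to $\mathit{ok}$ on its own exactly when $t=\underline m$ and $t'=\underline n$ with $R(m,n)$. Therefore $G$ is productive if and only if $K\theta$ contains one of the following:

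- **(i)** two $a$-atoms or two $b$-atoms;
- **(ii)** atoms $a(\underline m)$ and $b(\underline n)$ with $R(m,n)$;
- **(iii)** an atom, with predicate other than $a$ and $b$, which is $\mathit{ok}$ or leads to $\mathit{ok}$ on its own.

Let $H$ be any goal. Adding ground $a$-atoms or $b$-atoms to $H$ does not change $c$, $I$ or $\theta$. If the built-in part of $H$ is unsatisfiable, all the resulting goals have the single answer $\mathit{false}$. Suppose it is satisfiable.

By the criterion above, productivity of $(a(\underline m),H)$ depends on $m$ only through its row. Likewise, productivity of $(b(\underline n),H)$ depends on $n$ only through its column. This proves part 1.

The goal $(a(\underline m),b(\underline n),H)$ is productive exactly when $R(m,n)$ holds, or $H$ contains an $a$-atom or a $b$-atom, or (iii) holds for $H$. Its answers therefore depend on $(m,n)$ only through the truth value of $R(m,n)$. For empty $H$, it has the answer $\mathit{true}$ exactly when $R(m,n)$ holds. This proves part 2. ∎
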